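# NON-DISCOUNTED OPTIMAL MARKOV POLICIES IN CONTROLLED MARKOV SET-CHAINS: SECOND-ORDER GAINS, APERIODICITY AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract** In a finite controlled Markov set-chain each policy earns an interval of long-run rewards, and intervals are compared endpoint by endpoint. We ask what changes when optimality is sought among all deterministic Markov policies instead of the stationary ones, assuming that all lower transition bounds are positive. Both ends of the Pareto frontier remain stationary. For each weighting of the endpoints, a stationary policy loses only $O(\varepsilon^2)$ when the transition sets have diameter $\varepsilon$ (the reward range and mixing constant being fixed), and this order is sharp. Exact optimality is much more complicated. We construct rational models, with one decision state and arbitrarily narrow intervals, in which the midpoint of the reward interval simulates any sufficiently contracting rational switched affine recursion. In one such model the Fibonacci word maximizes the midpoint and no periodic policy does. For such models, Pareto optimality of a stationary policy is decidable with two actions and undecidable with three. With five actions it is undecidable whether a periodic policy maximizes the midpoint. A two-state example is solved completely.

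## 1. Introduction

The transition law of a Markov decision process (MDP, cf. [16]) is often known only within bounds. Building on Hartfiel's Markov set-chains [9], Kurano et al. [14] introduced controlled Markov set-chains, in which the law may vary from step to step within given intervals. The value of a policy is then an interval, and values are only partially ordered. Hosaka and Kurano [11] let the discount factor tend to 1 and constructed a maximal policy by optimizing first the lower endpoint and then the upper one.

The policy class $\Pi$ of [11] consists of all sequences of decision functions, but optimality is defined there among stationary policies only, for simplicity. In an ordinary MDP this loses nothing, and it loses nothing for either endpoint taken alone (cf. [7][19]). The objective of this paper is to find out what it loses for the interval. When all lower transition bounds are positive, we prove the following.

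- The policy of [11] remains optimal in $\Pi$ (Theorem 3.1).
- For a weighted sum of the endpoints, the loss is at most quadratic in the width of the transition intervals (Theorem 3.2).
- Within this small margin the model can simulate switched affine recursions (Theorem 4.1). As a result, the best midpoint of a rational model may require the Fibonacci word (Theorem 5.1), and no algorithm decides whether a given stationary policy is optimal in $\Pi$ (Theorem 5.2).

We mention the closest earlier work. The model is also known as the bounded-parameter MDP [6], and Scheftelowitsch et al. [17] compute its discounted Pareto set within the stationary policies. Hosaka, Horiguchi and Kurano [10] study Pareto optimal periodic policies under the average criterion. Our results show that periodic policies cannot describe the whole frontier.

Balanced sequences are optimal in various routing problems [2][8], and our numerical example uses the convexity idea of those papers. Bousch and Mairesse [4] obtained aperiodic optimal sequences for monotone homogeneous maps at special values of a real parameter. In Theorem 5.1 the data and the criterion are rational and the optimal sequence is prescribed. Chatterjee et al. [5] proved that the exact value of an ergodic MDP with an *unobserved* state is undecidable, and we borrow the restart device of such reductions. Here the current state is observed, and the difficulty comes from the interval order.

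We now fix the notation. The data of a model are a state set $S=\{1,\dots,n\}$, finite action sets $A(i)$, returns $r(i,a,j)\ge0$, and bounds $\underline q(\cdot|i,a)\le\overline q(\cdot|i,a)$. The set $\boldsymbol q(i,a)$ of probability row vectors between the bounds is assumed non-empty. As in the example of [11], the return may depend on the next state $j$. The model is *rational* if all bounds and returns are rational.

Let $F=\prod_iA(i)$. For $f\in F$, let $\mathcal Q(f)$ be the set of matrices whose $i$th row lies in $\boldsymbol q(i,f(i))$ for each $i$. A policy is a sequence $\pi=(f_1,f_2,\dots)\in\Pi=F^{\mathbb N}$. Randomized and history-dependent policies are not considered. Repeating a finite word $w$ over $F$ gives a *periodic* policy $w^\infty$, and the stationary policy $f^\infty$ is also written $f$.

For $0<\beta\le1$ and $v\in\mathbb R^n$ put
$$(\underline L_\beta(f)v)_i=\min_{q\in\boldsymbol q(i,f(i))}\sum_jq_j\big(r(i,f(i),j)+\beta v_j\big),$$
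and define $\overline L_\beta(f)$ with max in place of min. The subscript is omitted when $\beta=1$. For $\beta<1$, the endpoints of the discounted reward interval are
$$\underline\phi_\beta(\pi)=\lim_{T\to\infty}\underline L_\beta(f_1)\cdots\underline L_\beta(f_T)0$$
and the corresponding $\overline\phi_\beta(\pi)$. Let
$$\underline\psi(\pi)=\liminf_{\beta\to1^-}(1-\beta)\underline\phi_\beta(\pi)_i,\qquad \overline\psi(\pi)=\liminf_{\beta\to1^-}(1-\beta)\overline\phi_\beta(\pi)_i.$$
Under the assumption of Section 2 these do not depend on $i$. We call $\pi$ *regular* if both lower limits are limits. The *value* $\psi(\pi)=(\underline\psi(\pi),\overline\psi(\pi))$ is regarded as an interval or as a point of $\mathbb R^2$. A point $P$ *dominates* $P'$ if $P\ge P'$ coordinatewise and $P\ne P'$.

**Definition** *A policy is (non-discounted) optimal in $\Pi$ if no policy has a value dominating its own. The values of such policies form the frontier. A policy is $\lambda$-optimal if it maximizes $\psi_\lambda=\lambda\underline\psi+(1-\lambda)\overline\psi$ over $\Pi$.*

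For $0<\lambda<1$, a $\lambda$-optimal policy is optimal in $\Pi$. Note that $\psi_{1/2}$ is the midpoint of the interval.

Section 2 describes the set of values, and Section 3 compares it with the stationary values. Section 4 gives the simulation theorem, which is applied in Section 5.

## 2. Preliminaries

The following condition is imposed throughout. It is stronger than the primitivity condition (Assumption A) of [11], and holds in the Toymaker's problem treated there.

**Assumption B** *There is $\delta\in(0,1/n)$ with $\underline q(j|i,a)\ge\delta$ for all $i,a,j$.*

Put $\gamma=1-n\delta$, $\mathbf e=(1,\dots,1)'$ and $\operatorname{sp}(v)=\max_iv_i-\min_iv_i$. Vectors carry the maximum norm and matrices the induced norm.

Let $L$ be $\underline L(f)$ or $\overline L(f)$. Each coordinate of $Lv-Lv'$ lies between $q(v-v')$ and $q'(v-v')$ for two admissible rows $q,q'$. Since the sets of rows are convex,
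$$Lv-Lv'=Q(v-v')\quad\text{for some }Q\in\mathcal Q(f).\tag{2.1}$$
With $u=v-v'$, each coordinate therefore lies between $\delta\sum_ju_j+\gamma\min_j u_j$ and $\delta\sum_ju_j+\gamma\max_j u_j$. Hence (cf. [12])
$$\operatorname{sp}(Lv-Lv')\le\gamma\operatorname{sp}(v-v').\tag{2.2}$$
The same bounds hold for convex combinations and coordinatewise maxima of such operators. For each of these operators, the contraction principle gives $\chi\in\mathbb R$ and $h\in\mathbb R^n$ with $\chi\mathbf e+h=Lh$.

We shall also use a comparison principle. Let $L_t$ be monotone operators commuting with the addition of constants, and let $h_t,h_t'$ be bounded sequences. Then
$$g_t\mathbf e+h_t\le L_th_{t+1},\quad g'_t\mathbf e+h'_t\ge L_th'_{t+1}\ \ (t\ge1)\quad\Longrightarrow\quad\sup_T\sum_{t\le T}(g_t-g_t')<\infty.\tag{2.3}$$
Indeed, $m_t=\max_i(h_t-h_t')_i$ satisfies $g_t-g_t'\le m_{t+1}-m_t$.

**Lemma 2.1** *For each $\pi$, the equations*
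$$\underline g_t\mathbf e+\underline h_t=\underline L(f_t)\underline h_{t+1},\qquad\overline g_t\mathbf e+\overline h_t=\overline L(f_t)\overline h_{t+1},\qquad\underline h_t(n)=\overline h_t(n)=0\quad(t\ge1)\tag{2.4}$$
*have a unique bounded solution. Write $g_t=(\underline g_t,\overline g_t)$. There is a constant $C$, depending only on the model, such that:*

(i) *$g_t$ is a function of $(f_t,f_{t+1},\dots)$, and its values at two sequences which agree in the first $\ell$ places differ by at most $C\gamma^\ell$.*

(ii) *$\|\underline\phi_\beta(\pi)-\sum_t\beta^{t-1}\underline g_t\mathbf e\|\le C$ for all $\beta<1$, and likewise for $\overline\phi_\beta(\pi)$.*

**Proof.** On $\{v:v_n=0\}$, sp is a norm, and $v\mapsto Lv-(Lv)_n\mathbf e$ is a $\gamma$-contraction by (2.2). This gives existence, uniqueness and (i), together with the bound $(\max r)/(n\delta)$ on the spans of $\underline h_t$ and $\overline h_t$.

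For (ii), put $v_t=\underline h_t+\sum_{s\ge t}\beta^{s-t}\underline g_s\mathbf e$. Then $\|\underline L_\beta(f_t)v_{t+1}-v_t\|\le(1-\beta)\|\underline h_{t+1}\|$. Since $\underline L_\beta(f_t)$ is a $\beta$-contraction, $\|\underline\phi_\beta(\pi)-v_1\|\le\sup_t\|\underline h_t\|$. The upper endpoint is treated in the same way. □

Thus $\psi(\pi)$ is determined by the Abel means $(1-\beta)\sum_t\beta^{t-1}g_t$. These are averages of the Cesàro means $T^{-1}\sum_{t\le T}g_t$, with weights that escape to infinity as $\beta\to1^-$. If the Cesàro means converge, then $\pi$ is regular and their limit is $\psi(\pi)$.

In particular, periodic policies are regular. In a rational model their values can be computed exactly, by solving (2.4) over one period for each choice of vertices of the sets $\boldsymbol q(i,a)$ and testing the result.

Let $K$ be the closure of the set of values of periodic policies. The next lemma follows a standard argument of ergodic optimization (cf. [13]).

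**Lemma 2.2** *The set $K$ is compact and convex, and each of its points is the value of a regular policy. Every value is $\le$ some point of $K$, and every policy optimal in $\Pi$ is regular.*

**Proof.** Let a word $w$ of length $\ell$ occur in a policy. By Lemma 2.1(i), the sum of $g_t$ over this occurrence is within $C'=C/(1-\gamma)$ of $\ell\psi(w^\infty)$.

Concatenating long powers of two words now shows that $K$ is convex. Taking $w=f_1\cdots f_T$ shows that the $T$th Cesàro mean of any policy is within $C'/T$ of $K$. Hence all limit points of the Abel means lie in $K$.

Given $P\in K$, choose words $w_k$ of lengths $\ell_k\to\infty$ with $\psi(w_k^\infty)\to P$. Form $w_1^{N_1}w_2^{N_2}\cdots$ with $N_k\ell_k\ge k\ell_{k+1}$. At time $T$, both the number of completed words and the length of the unfinished word are $o(T)$. So the Cesàro means tend to $P$.

Finally, each limit point $P$ of the Abel means of $\pi$ satisfies $P\ge\psi(\pi)$ and is itself a value. If $\pi$ is optimal in $\Pi$, this forces $P=\psi(\pi)$. □

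The frontier is therefore the set of undominated points of $K$.

## 3. Comparison with Stationary Policies

In this section we prove the two positive results. The *ends* of the frontier are the two lexicographic maxima of $K$.

**Theorem 3.1** *Under Assumption B, both ends of the frontier are values of stationary policies. In particular, the policy of [11, Theorem 4.1] is optimal in $\Pi$.*

**Proof.** Solve $\underline\psi^*\mathbf e+\underline h=\max_{f\in F}\underline L(f)\underline h$, and let $F_1$ be the product set of those $f$ which attain the maximum in every coordinate. Next solve $\overline\psi^*\mathbf e+\overline h=\max_{f\in F_1}\overline L(f)\overline h$, and let $f^*\in F_1$ attain this maximum. This is the construction of [11]. By (2.4), $\psi(f^*)=(\underline\psi^*,\overline\psi^*)$.

Let $\pi$ be periodic, and let $b$ be the frequency of the times with $f_t\notin F_1$. The vector $s_t=\underline\psi^*\mathbf e+\underline h-\underline L(f_t)\underline h$ is non-negative. When $f_t\notin F_1$, one of its entries is at least a constant $c>0$ depending only on the model.

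Put $u_t=\underline h-\underline h_t$. By (2.1), there are $Q_t\in\mathcal Q(f_t)$ with
$$(\underline\psi^*-\underline g_t)\mathbf e+u_t=s_t+Q_tu_{t+1}.$$
Let $\mu_1$ be the uniform row vector and $\mu_{t+1}=\mu_tQ_t$. All entries of $\mu_t$ are at least $\delta$. Multiplying the equation by $\mu_t$ and averaging over $t$, we obtain
$$\underline\psi(\pi)\le\underline\psi^*-\delta cb.$$
On the other hand, $\overline L(f)\overline h\le\overline\psi^*\mathbf e+\overline h$ for $f\in F_1$, and for other $f$ the excess is at most a constant $c'>0$. So (2.3) gives $\overline\psi(\pi)\le\overline\psi^*+c'b$.

Consequently every $(x,y)\in K$ satisfies
$$x\le\underline\psi^*,\qquad y-\overline\psi^*\le\frac{c'}{\delta c}(\underline\psi^*-x).$$
Thus $\psi(f^*)$ is one lexicographic maximum. Exchanging $\underline L$ and $\overline L$ gives the other. □

**Corollary 3.1** *The value of a policy which is not optimal in $\Pi$ is dominated by the value of a periodic policy.*

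**Proof.** Let $P'\in K$ dominate the value $P$. If $P'$ is larger in both coordinates, so is a nearby periodic value. Otherwise suppose, say, that the second coordinates agree, and let $P''$ be the end with the largest second coordinate. If that coordinate also agrees with the one of $P$, the stationary value $P''\ge P'$ dominates $P$. If not, points of the segment $P'P''$ near $P'$ exceed $P$ in both coordinates, and the first case applies. □

**Theorem 3.2** *Under Assumption B, suppose that $0\le r\le1$ and that $\frac12\sum_j|q_j-q_j'|\le\varepsilon$ whenever $q,q'$ belong to the same set $\boldsymbol q(i,a)$. For each $\lambda\in[0,1]$ there is $f^\lambda\in F$ such that*
$$\psi_\lambda(\pi)\le\psi_\lambda(f^\lambda)+4\lambda(1-\lambda)\Big(\frac{\varepsilon}{n\delta}\Big)^2\qquad\text{for all }\pi\in\Pi.$$

**Proof.** Put $L^\lambda(f)=\lambda\underline L(f)+(1-\lambda)\overline L(f)$, and choose $\chi,h,f^\lambda$ with
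$$\chi\mathbf e+h=\max_fL^\lambda(f)h=L^\lambda(f^\lambda)h.$$
By Lemma 2.2 it suffices to consider periodic $\pi$. Let $d_t=\overline h_t-\underline h_t$ and $m_t=\lambda\underline h_t+(1-\lambda)\overline h_t$.

Since $\operatorname{sp}(\underline h_{t+1})\le1/(n\delta)$, the entries of $\overline L(f_t)\underline h_{t+1}-\underline L(f_t)\underline h_{t+1}$ lie in $[0,2\varepsilon/(n\delta)]$. By (2.2), $\operatorname{sp}(d_t)\le\gamma\operatorname{sp}(d_{t+1})+2\varepsilon/(n\delta)$, and hence $\operatorname{sp}(d_t)\le2\varepsilon/(n\delta)^2$.

Now $\underline h_t=m_t-(1-\lambda)d_t$ and $\overline h_t=m_t+\lambda d_t$. So (2.1) gives $Q,Q'\in\mathcal Q(f_t)$ with
$$\big(\lambda\underline g_t+(1-\lambda)\overline g_t\big)\mathbf e+m_t=L^\lambda(f_t)m_{t+1}+\lambda(1-\lambda)(Q'-Q)d_{t+1}.$$
The last term has norm at most $\Delta=2\lambda(1-\lambda)\varepsilon^2/(n\delta)^2$. By (2.3), $\psi_\lambda(\pi)\le\chi+\Delta$. Applying the same identity to $f^\lambda$, and (2.3) in the opposite direction, gives $\psi_\lambda(f^\lambda)\ge\chi-\Delta$. □

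The example at the end of Section 5 shows that the exponent 2 cannot be increased.

## 4. Realization of Switched Recursions

In this section we show that the midpoint can simulate an essentially arbitrary contracting switched system.

Let $A=\{1,\dots,k\}$, where $k\ge2$, and let $m\ge2$. A *recursion with ratio $\theta$* is given by a rational $\theta\in(0,1/2)$ and rational $b_a\in\mathbb R^m$, $M_a\in\mathbb R^{m\times m}$ $(a\in A)$ of norm at most 1. For each sequence $(a_t)$ in $A$, the equation
$$x_t=b_{a_t}+\theta M_{a_t}x_{t+1}\qquad(t\ge1)\tag{4.1}$$
has a unique bounded solution, and $\|x_t\|\le2$. The *output* of the recursion is
$$y_t=x_t(1)-|x_t(2)|.$$

Fix a rational $\eta\in(0,1)$. We call a rational model *$\eta$-simple* if:

- exactly one state has more than one action;
- the return is 1 at one state and 0 at all others;
- all bounds $\underline q,\overline q$ lie in $[(1-\eta)/n,(1+\eta)/n]$.

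Such a model satisfies Assumption B, and a policy is just a sequence of actions at the decision state.

**Lemma 4.1** *Let the return $r(i)$ depend only on the current state, with $r(n)=0$. For $j\neq n$, let $E(j|i,a)\in\mathbb R$ and $H(j|i,a)\ge0$ vanish when $i=n$, and suppose that*
$$\sigma(i,a):=\sum_{j\ne n}\big(|E(j|i,a)|+H(j|i,a)\big)\le\eta/n.$$
*Take the bounds $1/n+E(j|i,a)\pm H(j|i,a)$ for $j\ne n$, and $1/n\pm\sigma(i,a)$ for $j=n$. Then the lower equations in (2.4) become*
$$\underline g_t=\frac1n\sum_j\underline h_{t+1}(j),\qquad\underline h_t(i)=r(i)+\sum_{j\ne n}\Big(E(j|i,f_t(i))\,\underline h_{t+1}(j)-H(j|i,f_t(i))\,|\underline h_{t+1}(j)|\Big).$$
*The upper equations are the same with $+H$ in place of $-H$.*

**Proof.** Any choice of the first $n-1$ entries of a row within their bounds leaves a last entry within its bounds. Since $\underline h_{t+1}(n)=0$, the minimum is taken separately in those $n-1$ entries. The row of state $n$ is uniform and gives $\underline g_t$. The same argument applies to the maximum. □

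These equations form a piecewise linear network, and we use absolute values as switches, in the spirit of [18]. The lower and upper equations will run the recursion with opposite signs, so that it cancels in the midpoint. Two further states let the output alone escape this cancellation.

**Theorem 4.1** *From $k,m,\eta$ one can compute $\theta_0>0$ with the following property. From any recursion with ratio $\theta\le\theta_0$, one can construct an $\eta$-simple model with $n=2km+2k+12$ states and action set $A$ at the decision state such that:*

(i) *For every policy $(a_t)$ and every $t$,*
$$\tfrac12(\underline g_t+\overline g_t)=\frac{1+\theta+\theta^9y_{t+8}}{n}.$$

(ii) *The width $\overline\psi(a^\infty)-\underline\psi(a^\infty)$ is strictly increasing in $a\in A$.*

**Proof.** The states are $\mathsf o=n$, three states $\mathsf c,\mathsf w',\mathsf w$, and the set $J$ listed in Table 1. There $s_j(a)=1$ if $a=j$, and $s_j(a)=-1$ otherwise. The return is earned at $\mathsf c$, and the decision is made at $\mathsf d$.

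We shall choose the coefficients of Lemma 4.1 so that $\underline h_t=\xi_t$ and $\overline h_t=-\xi_t$ on $J$. Coefficients not mentioned are zero. All $O$-constants are computable and depend only on $k$ and $m$.

**Table 1** The states in $J$ and their signals

| State | Range | $\xi_t$ |
|---|---|---|
| $\mathsf z$ | | $-\theta$ |
| $\mathsf d$ | | $-\theta^2a_t$ |
| $\mathsf u_j$ | $0\le j\le k+1$ | $\theta^3(a_{t+1}-j)$ |
| $\mathsf v_j$ | $0\le j\le k+1$ | $-\theta^4\lvert a_{t+2}-j\rvert$ |
| $\mathsf x_{ji}^{\pm}$ | $j\in A,\ 1\le i\le m$ | $\theta^5s_j(a_{t+3})\pm\theta^6x_{t+4}(i)$ |
| $\mathsf p$ | | $\theta^6x_{t+4}(2)$ |
| $\mathsf y$ | | $\theta^7y_{t+5}$ |

The row of $\mathsf c$ is uniform, so $\underline h_t(\mathsf c)=\overline h_t(\mathsf c)=1$. Setting $H(\mathsf c|\mathsf z)=\theta$ and $E(\mathsf z|\mathsf d,a)=\theta a$ gives the required lower and upper values at $\mathsf z$ and $\mathsf d$.

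Call a quantity *available* if it equals
$$\sum_{j\in J}\big(E_j\xi_{t+1}(j)-H_j|\xi_{t+1}(j)|\big)$$
for rational coefficients $E_j$ and $H_j\ge0$ which are $O(\theta)$ and independent of $t$ and of the policy. Sums and bounded non-negative rational multiples of available quantities are available.

If $\xi_t(i)$ is available, we use its coefficients for row $i$. Then $\xi$ satisfies the lower equation at $i$, and $-\xi$ satisfies the upper one. We check that each remaining signal is available.

The constants $\pm\theta^2=\mp\theta\xi_{t+1}(\mathsf z)$ are available, and so are all smaller rational constants. Next,
$$\xi_t(\mathsf u_j)=-\theta\xi_{t+1}(\mathsf d)-\theta^3j,\qquad\xi_t(\mathsf v_j)=-\theta|\xi_{t+1}(\mathsf u_j)|.$$
Since $s_j(a)=|a-j+1|+|a-j-1|-2|a-j|-1$ for integers $a$, we have
$$\theta^5s_j(a_{t+3})=\theta\big(2\xi_{t+1}(\mathsf v_j)-\xi_{t+1}(\mathsf v_{j-1})-\xi_{t+1}(\mathsf v_{j+1})\big)-\theta^5.\tag{4.2}$$

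Now fix $j$ and $i$, and write $s=s_j(a_{t+4})$, $X=x_{t+5}(i)$ and $\xi^\pm=\xi_{t+1}(\mathsf x^\pm_{ji})=\theta^5(s\pm\theta X)$. As $|\theta X|\le1$, we have $|\xi^\pm|=\theta^5(1\pm\theta sX)$. Hence
$$\theta^6s=\tfrac\theta2(\xi^++\xi^-),\qquad\theta^7X=\tfrac\theta2(\xi^+-\xi^-),\qquad\pm\theta^7sX=\theta^6-\theta|\xi^\mp|.\tag{4.3}$$
So these three quantities are available with either sign. By (4.1),
$$\theta^6x_{t+4}=\sum_{j\in A}\frac{1+s_j(a_{t+4})}{2}\big(\theta^6b_j+\theta^7M_jx_{t+5}\big).$$
Thus each coordinate of $\pm\theta^6x_{t+4}$ is available. Together with (4.2), this settles the states $\mathsf x^\pm_{ji}$ and $\mathsf p$. Also
$$\xi_t(\mathsf y)=\theta^7x_{t+5}(1)-\theta|\xi_{t+1}(\mathsf p)|$$
is available by (4.3).

Finally, set $E(\mathsf c|\mathsf w')=\theta$, $E(\mathsf y|\mathsf w')=-\theta$ and $H(\mathsf w'|\mathsf w)=\theta$. Then
$$\underline h_t(\mathsf w')=\theta-\theta^8y_{t+6},\qquad\overline h_t(\mathsf w')=\theta+\theta^8y_{t+6}.$$
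Both are positive, because $|y_t|\le4$. Therefore
$$\underline h_t(\mathsf w)=-\theta^2+\theta^9y_{t+7},\qquad\overline h_t(\mathsf w)=\theta^2+\theta^9y_{t+7}.$$

Every $\sigma(i,a)$ is $O(\theta)$, so Lemma 4.1 applies when $\theta_0$ is small. The sequences just described are bounded, and so they are the solution of (2.4). Summing over the states gives
$$\sum_j(\underline h_t+\overline h_t)(j)=2+2\theta+2\theta^9y_{t+7},$$
which proves (i). Under $a^\infty$,
$$\sum_j(\overline h_t-\underline h_t)(j)=2\theta+2\theta^2(a+1)+O(\theta^3),$$
which proves (ii) for small $\theta_0$. □

For a regular policy, (i) says that $\psi_{1/2}=(1+\theta+\theta^9\bar y)/n$, where $\bar y$ is the Abel limit of the output. If the output is never positive, then $\psi_{1/2}\le(1+\theta)/n$ for every policy.

## 5. Non-discounted Optimal Markov Policies

In this section we apply Theorem 4.1. Actions are renamed as convenient, and $\theta$ is always a sufficiently small positive rational.

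For $\rho\in[0,1]$, let $\pi^\rho$ be the binary sequence
$$a_t=\lfloor(t+1)\rho\rfloor-\lfloor t\rho\rfloor\qquad(t\ge1).$$
Any $\ell$ consecutive terms contain $\lfloor\ell\rho\rfloor$ or $\lceil\ell\rho\rceil$ ones. Each finite word occurs in $\pi^\rho$ with a limiting frequency, by periodicity or by the equidistribution of $t\rho$ modulo 1. So $\pi^\rho$ is a regular policy by Lemma 2.1(i).

Let $\alpha=(3-\sqrt5)/2$. Then $\omega=\pi^\alpha=0100101001\cdots$ is the Fibonacci word, which is fixed by the substitution $\tau:0\mapsto01,\ 1\mapsto0$ ([15, Chapter 2]).

Call a word of length $\ell$ *balanced* if it has $\lfloor\ell\alpha\rfloor$ or $\lfloor\ell\alpha\rfloor+1$ ones. Let $\Omega$ be the set of sequences all of whose factors are balanced. It contains $\omega$, and it contains no periodic sequence because $\alpha$ is irrational.

Binary sequences are ordered lexicographically. The following fact is classical (cf. [1]), and we include its short proof.

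**Lemma 5.1** *A sequence $(a_t)$ lies in $\Omega$ if and only if $0\omega\le a_ta_{t+1}\cdots\le1\omega$ for all $t$.*

**Proof.** The prefixes of length $\ell\ge1$ of $0\omega$ and $1\omega$ contain $\lfloor\ell\alpha\rfloor$ and $\lfloor\ell\alpha\rfloor+1$ ones, respectively. So a tail which violates one of the inequalities has an unbalanced prefix, ending at the first place of disagreement.

Conversely, assume the inequalities and use induction on the length $\ell$ of a factor. If the factor is not a prefix of $1\omega$, it first falls below $1\omega$ at some place $j\le\ell$. It then has at most
$$\lfloor j\alpha\rfloor+\lfloor(\ell-j)\alpha\rfloor+1\le\lfloor\ell\alpha\rfloor+1$$
ones. If it is not a prefix of $0\omega$, it first rises above $0\omega$ at some place $j\le\ell$. It then has at least
$$\lfloor j\alpha\rfloor+1+\lfloor(\ell-j)\alpha\rfloor\ge\lfloor\ell\alpha\rfloor$$
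ones. □

The next lemma lets a rational recursion make comparisons with $\omega$: it is enough to compare a sequence with its own image under $\tau$. For a binary sequence $\boldsymbol a$, put
$$V(\boldsymbol a)=\sum_{t\ge1}\theta^{t-1}a_t,\qquad D(\boldsymbol a)=V(\boldsymbol a)-V(\tau(\boldsymbol a)).$$

**Lemma 5.2** *The number $D(\boldsymbol a)$ is positive, zero or negative according as $\boldsymbol a>\omega$, $\boldsymbol a=\omega$ or $\boldsymbol a<\omega$. If $\boldsymbol a$ and $\omega$ agree in the first $\ell$ places, then $|D(\boldsymbol a)|\le2\theta^\ell$.*

**Proof.** Suppose they agree in the first $\ell\ge0$ places. The image of the common prefix has length at least $\ell$, and the image of either letter begins with 0. So $\tau(\boldsymbol a)$ and $\tau(\omega)=\omega$ agree in the first $\ell+1$ places.

Hence $\boldsymbol a$ first differs from $\tau(\boldsymbol a)$ at the same place, and in the same direction, as it first differs from $\omega$. Since $\theta<1/2$, both assertions follow. □

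**Theorem 5.1** *For each rational $\eta\in(0,1)$, there is an $\eta$-simple model with 32 states and actions $\{0,1\}$ such that:*

(i) *The Fibonacci word is $\frac12$-optimal, and hence optimal in $\Pi$.*

(ii) *For every $\frac12$-optimal policy and every $\ell$, the word $a_t\cdots a_{t+\ell-1}$ is balanced for all $t$ outside a set of density zero.*

*In particular, every $\frac12$-optimal policy uses action 1 with frequency $(3-\sqrt5)/2$, and none is eventually periodic.*

**Proof.** Put $U_t=V(a_ta_{t+1}\cdots)$ and $W_t=V(\tau(a_ta_{t+1}\cdots))$. Then
$$U_t=a_t+\theta U_{t+1},\qquad W_t=\begin{cases}\theta+\theta^2W_{t+1}&(a_t=0),\\ \theta W_{t+1}&(a_t=1).\end{cases}\tag{5.1}$$
Let $X_t=\frac\theta2(1-2a_t)(U_{t+1}-W_{t+1})$. Then $x_t=(X_t,X_t,U_t,W_t)'$ obeys a recursion with $k=2$ and $m=4$, to which we apply Theorem 4.1.

The output is $y_t=X_t-|X_t|\le0$. By Lemma 5.2, $y_t=0$ exactly when $0\omega\le a_ta_{t+1}\cdots\le1\omega$. By Lemma 5.1, the output vanishes identically exactly on $\Omega$. Since $\omega$ lies in $\Omega$ and is regular, (i) follows.

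A $\frac12$-optimal policy is regular by Lemma 2.2, so the Abel means of its output tend to 0. As $y_t\le0$, the Cesàro means also tend to 0 (take $\beta=1-1/T$).

Fix $\ell$, and consider the compact set of sequences whose prefix of length $\ell$ is unbalanced. Each of them has some $y_t<0$, and $y_t$ depends continuously on the sequence. So there are $N$ and $c>0$ with $y_1+\dots+y_N\le-c$ on this set. Thus $y_t+\dots+y_{t+N-1}\le-c$ whenever $a_t\cdots a_{t+\ell-1}$ is unbalanced, and (ii) follows.

By (ii), all limit points of the frequency of ones are within $1/\ell$ of $\alpha$, for every $\ell$. This gives the last assertion. □

We now use a known undecidability theorem [3]. Given two rational stochastic matrices $N_1,N_2$, a rational probability row vector $u$, a 0–1 column vector $v$ and a rational $c$, it is undecidable whether $uN_wv>c$ for some word $w$ over $\{1,2\}$. Here $N_w$ is the product of the matrices along $w$.

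Replace $v$ by $v-c\mathbf e$ and clear denominators. The empty word can be tested separately. By adding a coordinate which both matrices annihilate, we can then change $uv$ to 0 without affecting the other words. So the following problem is undecidable.

(P) *Given integer $N_1,N_2,u,v$ with $uv=0$, is $uN_wv>0$ for some $w$?*

**Theorem 5.2** *Fix a rational $\eta\in(0,1)$ and consider $\eta$-simple models.*

(i) *With two actions, a stationary policy is optimal in $\Pi$ if and only if it is optimal among the stationary policies. This property is decidable.*

(ii) *With three actions, it is undecidable whether a given stationary policy is optimal in $\Pi$.*

(iii) *With five actions, it is undecidable whether some periodic policy is $\frac12$-optimal.*

**Proof.** (i) There are two stationary policies. If the ends of the frontier differ, they are the values of these two policies by Theorem 3.1, and both policies are optimal in either sense. If the ends coincide, that stationary value is $\ge$ every value. A stationary policy is then optimal in either sense exactly when it attains that value. Stationary values are computable, so the property is decidable.

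(ii) Take an instance of (P). Multiply the data by positive rationals so that $\|N_1\|,\|N_2\|,\|v\|$ and $\sum_i|u_i|$ are at most 1. This changes no signs. With actions $\{1,2,3\}$, define
$$(Y_t,X_t)=\begin{cases}(\theta N_{a_t}Y_{t+1},\ 0)&(a_t=1,2),\\(v,\ \theta uY_{t+1})&(a_t=3).\end{cases}\tag{5.2}$$
Apply Theorem 4.1 to the recursion with components $(X_t,0,Y_t)$. If $a_ta_{t+1}\cdots$ begins with $3w3$ for a word $w$ over $\{1,2\}$, then $y_t=\theta^{|w|+1}uN_wv$. In all other cases $y_t=0$.

Since $uv=0$, the three values $P_a=\psi(a^\infty)$ all have midpoint $(1+\theta)/n$. If the answer to (P) is no, the output is never positive. Then $2^\infty$ is $\frac12$-optimal, and hence optimal in $\Pi$.

If $uN_wv>0$, the value $P=\psi((3w)^\infty)$ has a larger midpoint. By Theorem 4.1(ii), the width of $P_2$ lies strictly between those of $P_1$ and $P_3$. So some convex combination of $P,P_1,P_3$, with positive weight on $P$, has the same width as $P_2$. Its midpoint is larger, so it dominates $P_2$, and it is a value by Lemma 2.2.

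Thus $2^\infty$ is optimal in $\Pi$ exactly when the answer to (P) is no.

(iii) Add to an instance of (P) a coordinate which both matrices preserve, so that each $uN_wv$ is lowered by 1. The question becomes whether $uN_wv\ge0$ for some $w$, which is necessarily non-empty. Rescale the data as in (ii).

The actions are a symbol $\#$ and the four pairs $(e,l)\in\{0,1\}\times\{1,2\}$. Write $e_t$ for the first component of $a_t$, with $e_t=0$ when $a_t=\#$. Define $U_t,W_t$ by (5.1) for the sequence $(e_t)$. Define $Y_t$ as in (5.2) from the second components, with $\#$ in the role of 3. Finally put
$$(I_t,X_t)=\begin{cases}(1,\ \theta uY_{t+1})&(a_t=\#),\\[2pt] \Big(\theta I_{t+1},\ \frac\theta4\big[(1-2e_t)(U_{t+1}-W_{t+1})+2I_{t+1}\big]\Big)&(a_t\ne\#).\end{cases}$$
Apply Theorem 4.1 to the recursion with components $(X_t,X_t,U_t,W_t,I_t,Y_t)$. Its output is $X_t-|X_t|\le0$.

The regular policy $a_t=(\omega_t,1)$ has output zero. Hence a periodic policy is $\frac12$-optimal exactly when $X_t\ge0$ for all $t$.

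Suppose such a periodic policy exists. If it never used $\#$, we would have $I_t=0$ and $(e_t)\in\Omega$, which is impossible. So it uses $\#$, and the second components between two successive occurrences form a word with $uN_wv\ge0$.

Conversely, let $uN_wv\ge0$ with $w=w_1\cdots w_\ell$, and repeat the block
$$\#\,(\omega_1,w_1)\cdots(\omega_\ell,w_\ell).$$
Then $X_t\ge0$ whenever $a_t=\#$. At any other time $t$, let $j\ge0$ be the number of letters remaining before the next $\#$, so that $I_{t+1}=\theta^j$. There are two cases.

- If $e_{t+1}\cdots e_{t+j}$ is a prefix of $\omega$, then $|U_{t+1}-W_{t+1}|\le2I_{t+1}$ by Lemma 5.2.
- Otherwise the comparison of $e_{t+1}e_{t+2}\cdots$ with $\omega$ is settled inside the block. As $e_t\cdots e_{t+j}$ is a factor of $\omega\in\Omega$, Lemmas 5.1 and 5.2 give $(1-2e_t)(U_{t+1}-W_{t+1})\ge0$.

In both cases $X_t\ge0$, so this periodic policy is $\frac12$-optimal. □

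**Remark** By Corollary 3.1, a failure of optimality is always witnessed by a periodic policy. Theorem 5.2(ii) shows that no computable function of the model bounds the period needed. The gains in these constructions are very small, as Theorem 3.2 requires.

As a numerical example, we solve a two-state problem of the Toymaker type. Its data are given in Table 2, where $0<\varepsilon\le0.1$.

**Table 2** A two-state problem

| $i$ | $a$ | $\boldsymbol q(1\mid i,a)$ | $\boldsymbol q(2\mid i,a)$ | $r(i,a,1)$ | $r(i,a,2)$ |
|---|---|---|---|---|---|
| 1 | 0 | $[0.5-\varepsilon,\ 0.5+\varepsilon]$ | $[0.5-\varepsilon,\ 0.5+\varepsilon]$ | 1 | 0 |
| 1 | 1 | $[0.5-2\varepsilon,\ 0.5+\varepsilon]$ | $[0.5-\varepsilon,\ 0.5+2\varepsilon]$ | 0.5 | 0.5 |
| 2 | – | $0.2$ | $0.8$ | 0 | 0 |

Put $\kappa_0=0.3-\varepsilon$ and $\kappa_1=0.3-2\varepsilon$, and write $\underline h_t,\overline h_t$ for the first coordinates. Equations (2.4) are solved by $\underline g_t=0.2\,\underline h_{t+1}$, $\overline g_t=0.2\,\overline h_{t+1}$ and the positive bounded solutions of
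$$\underline h_t=(0.8-2\varepsilon-\kappa_{a_t})+\kappa_{a_t}\underline h_{t+1},\qquad\overline h_t=0.5+\varepsilon(1-a_t)+(0.3+\varepsilon)\overline h_{t+1}.$$
By the second equation, a regular policy uses action 1 with some Abel frequency $\rho$, and
$$\overline\psi=0.2\,\frac{0.5+\varepsilon(1-\rho)}{0.7-\varepsilon}.\tag{5.3}$$

Let $B_\ell$ be the function on $[0,\ell]$ which interpolates linearly the values $\kappa_0^{\ell-j}\kappa_1^j$ at the integers $j$. It is convex and strictly decreasing, with a corner at each interior integer. The first equation gives
$$\underline h_t=0.8-2\varepsilon-(0.2+2\varepsilon)\sum_{\ell\ge1}B_\ell(a_t+\dots+a_{t+\ell-1}).$$
With $B(\rho)=\sum_{\ell\ge1}B_\ell(\ell\rho)$, Jensen's inequality yields
$$\underline\psi\le0.2\big(0.8-2\varepsilon-(0.2+2\varepsilon)B(\rho)\big).\tag{5.4}$$
Equality holds for $\pi^\rho$, because its window sums stay in an interval on which $B_\ell$ is linear.

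The right side of (5.4) is strictly increasing in $\rho$, and that of (5.3) is strictly decreasing. So the frontier is exactly $\{\psi(\pi^\rho):0\le\rho\le1\}$. It has a corner at every rational $\rho\in(0,1)$. By (5.3), no point with irrational $\rho$ is the value of a periodic policy.

For $\varepsilon=0.1$, the stationary values are $[1/10,\,1/5]$ and $[1/9,\,1/6]$, and their average is $[19/180,\,11/60]$. Alternating the two actions gives the better interval $[26/245,\,11/60]$.

For general $\varepsilon$, convexity and the term $\ell=2$ give
$$\tfrac12\big(B(0)+B(1)\big)-B(\tfrac12)\ge\tfrac12(\kappa_0-\kappa_1)^2=\tfrac12\varepsilon^2.$$
So alternation improves the lower endpoint of the average of the two stationary values by at least $0.02\,\varepsilon^2$, and keeps the upper endpoint. The two stationary policies differ by less than $0.2\,\varepsilon$ in $\underline\psi$, and by more than $0.2\,\varepsilon$ in $\overline\psi$. Hence they tie at a weight $\lambda>1/2$, and at that weight
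$$\psi_\lambda(\pi^{1/2})-\max_{f\in F}\psi_\lambda(f)\ge0.01\,\varepsilon^2.$$
Here $\delta=0.2$ and the sets $\boldsymbol q(i,a)$ have diameter at most $3\varepsilon$. The order in Theorem 3.2 is therefore sharp.

## Reference

[1] J.-P. Allouche and A. Glen: Extremal properties of (epi)Sturmian sequences and distribution modulo 1. *L'Enseignement Mathématique*, **56** (2010) 365–401.

[2] E. Altman, B. Gaujal and A. Hordijk: Balanced sequences and optimal routing. *Journal of the ACM*, **47** (2000) 752–775.

[3] V. D. Blondel and V. Canterini: Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, **36** (2003) 231–245.

[4] T. Bousch and J. Mairesse: Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *Journal of the American Mathematical Society*, **15** (2002) 77–111.

[5] K. Chatterjee, D. Lurie, R. Saona and B. Ziliotto: Uniform value and decidability in ergodic blind stochastic games. arXiv:2405.12583.

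[6] R. Givan, S. Leach and T. Dean: Bounded-parameter Markov decision processes. *Artificial Intelligence*, **122** (2000) 71–109.

[7] J. Grand-Clément, M. Petrik and N. Vieille: Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618.

[8] B. Hajek: Extremal splittings of point processes. *Mathematics of Operations Research*, **10** (1985) 543–556.

[9] D. J. Hartfiel: *Markov Set-Chains* (Springer-Verlag, Berlin, 1998).

[10] M. Hosaka, M. Horiguchi and M. Kurano: Controlled Markov set-chains under average criteria. *Applied Mathematics and Computation*, **120** (2001) 195–209.

[11] M. Hosaka and M. Kurano: Non-discounted optimal policies in controlled Markov set-chains. *Journal of the Operations Research Society of Japan*, **42**, No. 3 (1999).

[12] M. Hosaka and M. Kurano: A span seminorm approach to controlled Markov set-chains. Chiba University Repository, item 900024419.

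[13] O. Jenkinson: Ergodic optimization in dynamical systems. *Ergodic Theory and Dynamical Systems*, **39** (2019) 2593–2618.

[14] M. Kurano, J. Song, M. Hosaka and Y. Huang: Controlled Markov set-chains with discounting. *Journal of Applied Probability*, **35** (1998) 293–302.

[15] M. Lothaire: *Algebraic Combinatorics on Words* (Cambridge University Press, 2002).

[16] M. L. Puterman: *Markov Decision Processes: Discrete Stochastic Dynamic Programming* (John Wiley & Sons, 1994).

[17] D. Scheftelowitsch, P. Buchholz, V. Hashemi and H. Hermanns: Multi-objective approaches to Markov decision processes with uncertain transition parameters. arXiv:1710.08986.

[18] H. T. Siegelmann and E. D. Sontag: On the computational power of neural nets. *Journal of Computer and System Sciences*, **50** (1995) 132–150.

[19] A. Tewari and P. L. Bartlett: Bounded parameter Markov decision processes with average reward criterion. *Learning Theory (COLT 2007)* (Springer-Verlag, 2007), 263–277.
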